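# The price of unknown, arbitrarily large communication delays in delayed state synchronization on directed trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the overshoot of delayed state synchronization grows with the depth $D$ of a directed tree. The agents are identical, linear, controllable, observable and not asymptotically stable. They measure only relative outputs, with weights in a known interval, and their errors must decay at a given rate $\sigma>0$ from arbitrary continuous initial histories. When the constant delays are unknown and arbitrarily large, we show that the least overshoot of a linear protocol, time-varying or not, is $(\gamma+o(1))^D$ for all but countably many $\sigma$. The number $\gamma$ is the optimal value of a time-invariant design problem for one agent. It exceeds one for every single-input single-output agent with a zero to the right of $-\sigma$. Both linearity and unbounded delays are needed for this exponential growth. Given a delay bound and a common clock, linear periodic protocols tuned to $D$ keep the overshoot bounded. Without a delay bound, nonlinear protocols tuned to $D$ keep it polynomial.

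## 1 Introduction

Synchronization of a multi-agent system (MAS) asks for local protocols that bring all agents onto a common trajectory; see the survey [2]. Communication delays make this hard when the trajectory is not constant. Even arbitrarily small delays can destroy agreement on a periodic trajectory [1].

Delayed synchronization, introduced in [3], lets each agent lag behind its neighbor by the delay of their link. Liu, Saberi, Stoorvogel and Li [9] achieved it for non-constant trajectories on directed trees. Their *delay-free transformation* shifts the time axis of each agent and so removes unknown, arbitrarily large delays; similar shifts appear in [10]. Scale-free protocols that exchange controller states followed in [12]. These results establish convergence but do not quantify the transient.

Transients along a chain are the subject of string stability. Exponential lower bounds are known for linear time-invariant (LTI) controllers [11, 13]. For nonlinear, time-varying digital controllers, Farnam and Sarlette [5] prove polynomial lower bounds for double integrators under distributed disturbances. In a single loop, time variation improves gain margins [8] but not the optimal induced norm [14], whereas nonlinearity can improve that norm [15]. However, a lower bound on the norm of one link does not give a lower bound for a product of links.

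Our starting point is that the delay-free transformation turns delays into clock offsets, which matter for time-varying protocols. We make three contributions.

- With unknown, arbitrarily large delays, we determine the optimal growth factor of the overshoot over all linear protocols, for all but countably many decay rates. It equals the LTI optimum for known weights. Time variation can therefore remove the effect of unknown weights on this factor, and can do no more (Theorems 1 and 2).
- With any known delay bound and a common clock, linear periodic protocols bring the factor arbitrarily close to one (Theorem 3).
- With no delay bound, a periodic protocol whose only nonlinearity is a median does the same (Theorem 4).

For example, the agent $(1-s)/(s(s+2))$ satisfies the assumptions of [9] for homogeneous networks. At decay rate one, every linear protocol has overshoot at least $3^D/(e(D+1))$. The lower bound adapts the averaging over time shifts used in [14]. What is new is that unknown delays allow every link of a chain to be averaged separately.

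**Notations and definitions:** We write $|\cdot|$ for the maximum norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, $B^\dagger$ for the Moore–Penrose inverse, and $t_+=\max(t,0)$. Let $\mathbb C_\sigma=\{s:\operatorname{Re}s\ge-\sigma\}$. A matrix or rational function is *$\sigma$-stable* if it has no eigenvalue or pole in $\mathbb C_\sigma$. The letter $c$ denotes constants that do not depend on the tree, the delays or the initial data.

In a directed tree with root $1$, node $i\ne1$ has parent $\pi(i)$ and depth $d_i$. Its incoming edge has weight $\ell_i$ and delay $\tau_i\ge0$. The sum of the delays from the root to $i$ is $\bar\tau_i$, and $d_1=\bar\tau_1=0$.

## 2 Problem formulation

Consider the agents
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad t\ge0, \tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $y_i\in\mathbb R^p$ and transfer matrix $P(s)=C(sI-A)^{-1}B$. The following assumption holds throughout.

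**Assumption 1.** $(A,B)$ is controllable, $(C,A)$ is observable, and $A$ is not Hurwitz stable.

Fix $\alpha\ge\beta>0$ and $\sigma>0$. The root receives $\zeta_1=0$, and agent $i\neq1$ receives
$$\zeta_i(t)=\ell_i\,[\,y_i(t)-y_{\pi(i)}(t-\tau_i)\,],\qquad \beta\le\ell_i\le\alpha. \tag{2}$$
We write $\mu_i=\ell_i/\alpha$.

**Definition 1.** A *protocol* is a map $\mathcal K$ from continuous signals $\zeta$ on $[0,\infty)$ to measurable signals $u$, such that $\mathcal K0=0$ and
$$|\mathcal K\zeta(t)-\mathcal K\zeta'(t)|\le k(t)\sup_{[0,t]}|\zeta-\zeta'|$$
for a locally bounded function $k$. Every agent applies $u_i=\mathcal K\zeta_i$, on a common clock. The protocol is *linear* if the map $\mathcal K$ is linear.

Picard iteration along the tree gives a unique solution. Linear protocols may be time-varying, sampled or infinite-dimensional, and their gains may grow without bound. They include the LTI protocols of [9],
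$$\dot\chi=A_c\chi+B_c\zeta,\qquad u=C_c\chi+D_c\zeta,\qquad\chi(0)=0. \tag{3}$$

As usual for delay equations, the initial data are arbitrary continuous histories $x_i(t)$, $t\le0$. Define
$$e_i(t)=x_i(t)-e^{A(t-\bar\tau_i)}x_1(0),\qquad E=\max_i\sup_{t\le0}|e_i(t)|.$$
For $t\ge0$ we have $e_1(t)=0$ and
$$\dot e_i=Ae_i+Bu_i,\qquad \zeta_i(t)=\ell_iC[\,e_i(t)-e_{\pi(i)}(t-\tau_i)\,]. \tag{4}$$
Delayed state synchronization means that all $e_i$ tend to zero. No information about $x_1(0)$ reaches agent $i$ before time $\bar\tau_i$, so we count its decay from that time.

**Definition 2.** Let $D\ge1$ and $\tau_{\max}\in[0,\infty]$. The *overshoot* $M_\sigma(\mathcal K,D,\tau_{\max})$ is the least $M\le\infty$ such that
$$|e_i(t)|\le M e^{-\sigma(t-\bar\tau_i)_+}E\qquad\text{for all } i,t, \tag{5}$$
for all trees of depth at most $D$, all weights in $[\beta,\alpha]$, all finite delays $\tau_i\le\tau_{\max}$, and all histories with $E<\infty$.

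In the delay-free coordinates $\tilde e_i(t)=e_i(t+\bar\tau_i)$, inequality (5) reads $\|\tilde e_i\|\le ME$, where
$$\|f\|=\sup_{t\in\mathbb R}e^{\sigma t_+}|f(t)|.$$

**Problem 1.** Find the exponential growth rate in $D$ of the infimum of $M_\sigma(\mathcal K,D,\infty)$ over linear protocols.

**Problem 2.** Decide whether this growth persists when $\tau_{\max}<\infty$, or when nonlinear protocols are allowed.

## 3 Overshoot of linear protocols with arbitrarily large communication delays

In this section we address Problem 1. For a protocol (3) with transfer matrix $K$, the transfer matrix from parent to child across an edge of weight one is
$$T=-(I-PK)^{-1}PK.$$
Call (3) *$\sigma$-admissible* if the state matrix of this loop is $\sigma$-stable, and define
$$\gamma(\sigma)=\inf_{\sigma\text{-admissible}}\ \sup_{s\in\mathbb C_\sigma}\rho(T(s)). \tag{6}$$
The function $\gamma$ is finite and nondecreasing. Also $\gamma\ge1$: the determinant of $I-T$ is the ratio of the open-loop to the closed-loop characteristic polynomial, so it vanishes at the eigenvalues of $A$ in $\mathbb C_\sigma$.

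### 3.1 Lower bound

We first extract a time-invariant link from an arbitrary linear protocol.

**Lemma 1.** *Let $\mathcal K$ be linear with $M=M_\sigma(\mathcal K,D,\infty)<\infty$. There is an $n\times p$ function $G$, analytic on $\operatorname{Re}s>-\sigma$ and real on the real axis, such that:*

1. *for $0<\sigma'<\sigma$, $G$ is bounded on $\mathbb C_{\sigma'}$ and satisfies $|(G(s)C)^D|\le M\sigma/(\sigma-\sigma')$ there;*
2. *the columns of $(sI-A)G(s)$ lie in $\operatorname{im}B$;*
3. *$X(s)=(I-G(s)C)(sI-A)^{-1}$ is analytic on $\operatorname{Re}s>-\sigma$.*

*Proof:* Take all weights equal to $\beta$ and $x_1(0)=0$.

Step 1) Kernel of one link.

For continuous $w$, consider
$$\dot e=Ae+B\,\mathcal K\big(\beta C(e-w)\big),\qquad e(0)=0. \tag{7}$$
If $w$ vanishes on $[\tau,\infty)$, it is a root history seen through a delay $\tau$. Then (5) gives $|e(t)|\le Me^{-\sigma(t-\tau)_+}\sup|w|$. By causality and the Riesz representation theorem, there are matrix measures $\nu_t$ supported in $[0,t]$ such that
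$$e(t)=\int\nu_t(dr)\,w(t-r)$$
for every continuous $w$. Set $\nu_t=0$ for $t<0$.

For a matrix measure $\nu$, let $[\nu](b)$ be the largest row sum of the total variations of its entries on $(b,\infty)$. This is the norm of $f\mapsto\int\nu(dr)f(r)$ on compactly supported continuous $f$ that vanish on $(-\infty,b]$. Taking $\tau=t-b$ when $b\le t$, we obtain
$$[\nu_t](b)\le Me^{-\sigma b_+}\qquad(b\in\mathbb R). \tag{8}$$

For compactly supported continuous $f$, the integral $\int\nu_t(dr)f(r)$ is continuous in $t$, by (8) and the continuity of solutions of (7). Hence the averages $L^{-1}\int_0^L\nu_t\,dt$ are well defined. Along some sequence $L_j\to\infty$ they converge weak-$*$ to a measure $\nu$ on $[0,\infty)$, which also satisfies (8). Translating the averaging interval by a fixed amount does not change this limit.

Step 2) Averaging the links of a path.

Take a path of depth $D$. Give the root a compactly supported history $f$ with $f(0)=0$, extended by zero, and give the other agents zero histories. The cumulative delays $0\le a_1\le\dots\le a_D$ are arbitrary. Define
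$$(\mathcal R_ag)(t)=\int\nu_{t+a}(dr)\,g(t-r).$$
In delay-free coordinates, the error at depth $k$ is $\mathcal R_{a_k}\cdots\mathcal R_{a_1}f$. Therefore
$$|(\mathcal R_{a_D}\cdots\mathcal R_{a_1}f)(t)|\le Me^{-\sigma t_+}\sup|f|. \tag{9}$$

Each intermediate signal $g$ is bounded, continuous and zero for sufficiently negative times. For such $g$ and fixed $a'$, the average of $\mathcal R_ag$ over $a\in[a',a'+L_j]$ converges to $\nu*g$, pointwise and boundedly.

Average (9) over $a_D\in[a_{D-1},a_{D-1}+L_j]$ and let $j\to\infty$. This replaces $\mathcal R_{a_D}$ by convolution with $\nu$ and preserves the bound. The result holds for every $a_{D-1}\ge a_{D-2}$, so we can next average over $a_{D-1}$, using Fubini's theorem and dominated convergence. After $D$ steps,
$$|(\nu^{*D}*f)(t)|\le Me^{-\sigma t_+}\sup|f|.$$
This says that $\nu^{*D}$ satisfies (8).

The Laplace transform of a measure on $[0,\infty)$ satisfying (8) is analytic on $\operatorname{Re}s>-\sigma$. On $\mathbb C_{\sigma'}$ its norm is at most
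$$M+M\int_0^\infty\sigma'e^{(\sigma'-\sigma)b}\,db=\frac{M\sigma}{\sigma-\sigma'}.$$
Let $R$ be the transform of $\nu$ and put $G=RC^\dagger$. Signals with values in $\ker C$ do not excite (7), so $R=GC$. This proves claim 1.

Step 3) Constraints imposed by the agent.

Each $g=\mathcal R_af$ satisfies $g(t)-\int_{-\infty}^tAg(r)\,dr\in\operatorname{im}B$. The same holds for $\nu*f$ by averaging, and Laplace transformation gives claim 2.

Let $\Phi(t)v$ solve (7) with $w=0$ and with the initial condition replaced by $e(0)=v$. By (5) with zero delay, $|\Phi(t)|\le Me^{-\sigma t}$. By linearity, $e^{At}v-\Phi(t)v$ solves (7) for $w(t)=e^{At}v$.

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues with real part greater than $-\sigma$. Then $|e^{-Ar}\Pi|\le ce^{\sigma_1r}$ for $r\ge0$ and some $\sigma_1<\sigma$. Hence
$$\int\nu_t(dr)\,e^{-Ar}\Pi=\Pi-\Phi(t)e^{-At}\Pi\longrightarrow\Pi .$$
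By (8), the tails of these integrals are small uniformly in $t$. Thus $\int\nu(dr)e^{-Ar}\Pi=\Pi$, which gives
$$X(s)\Pi=\int\nu(dr)\int_0^re^{-sb}e^{-A(r-b)}\Pi\,db .$$
This function is analytic on $\operatorname{Re}s>-\sigma$. So is $X(s)(I-\Pi)$, by the choice of $\Pi$. This proves claim 3. ∎

**Theorem 1.** *Consider the MAS (1), (2) under Assumption 1. For every linear protocol $\mathcal K$, every $D\ge1$ and every $\sigma'\in(0,\sigma)$,*
$$M_\sigma(\mathcal K,D,\infty)\ \ge\ \Big(1-\frac{\sigma'}{\sigma}\Big)\,\gamma(\sigma')^D .$$

*Proof:* Assume the overshoot is finite and take $G,X$ from Lemma 1. Since $\rho(CG)^D\le|(GC)^D|$, it suffices to show that
$$\gamma(\sigma')\le\sup_{\mathbb C_{\sigma'}}\rho(CG). \tag{10}$$

Choose $F,H$ such that $A+BF$ and $A+HC$ are $\sigma$-stable. For a proper, real rational, $\sigma$-stable $Q$, the Youla protocol [16]
$$\dot{\hat x}=A\hat x+Bu+H(C\hat x-\zeta),\qquad u=F\hat x+Q(C\hat x-\zeta)$$
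is $\sigma$-admissible. Its transfer matrix from the parent's output to the child's state is $G_0+ZQY$, where
$$Z=(sI-A-BF)^{-1}B,\qquad Y=I+C(sI-A-HC)^{-1}H,$$
and $G_0=ZF(sI-A-HC)^{-1}H$. The function $G_0$ satisfies claim 2. Moreover, $X_0=(I-G_0C)(sI-A)^{-1}$ is $\sigma$-stable, since it is the closed-loop response to the agent's initial state when $Q=0$.

Put $\Delta=G-G_0$ and $\Xi=X-X_0$. From $\Delta C=-\Xi(sI-A)$ we get $(\Delta+\Xi H)C=-\Xi(sI-A-HC)$, and hence $(\Delta+\Xi H)Y=\Delta$. Together with claim 2, this yields
$$G=G_0+ZQ_*Y,\qquad Q_*=B^\dagger(sI-A-BF)(\Delta+\Xi H).$$
The function $Q_*$ is analytic and $O(1+|s|)$ on $\mathbb C_{\sigma'}$.

Let $\phi_\varepsilon=(1+\varepsilon(s+\sigma))^{-2}$, so that $|\phi_\varepsilon|\le1$ on $\mathbb C_{\sigma'}$. The variable $1/(s+\sigma+1)$ maps $\mathbb C_{\sigma'}\cup\{\infty\}$ onto a closed disc. In this variable, $\phi_\varepsilon Q_*$ is continuous on the disc and analytic inside, so it is a uniform limit of real polynomials. The corresponding admissible transfer matrices $T$ converge uniformly on $\mathbb C_{\sigma'}$ to
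$$\phi_\varepsilon CG+(1-\phi_\varepsilon)CG_0 .$$
Since $G_0$ is strictly proper, the second term tends to zero uniformly as $\varepsilon\to0$. The spectral radius is uniformly continuous on bounded sets of matrices, so (10) follows. ∎

**Remark 1.** Suppose $m=p=1$ and $P$ has a zero $z$ with $\operatorname{Re}z>-\sigma$. Let $\lambda$ be an eigenvalue of $A$ with $\operatorname{Re}\lambda\ge0$. Every admissible $T$ has $T(z)=0$ and $T(\lambda)=1$. The maximum principle gives the classical estimate
$$\gamma(\sigma)\ge\frac{|\lambda+\bar z+2\sigma|}{|\lambda-z|}>1 .$$

For $P=(1-s)/(s(s+2))$ and $\sigma<2$, this estimate is exact and $\gamma(\sigma)=1+2\sigma$. Indeed, for small $\varepsilon>0$ the protocol
$$K=-\frac{(1+2\sigma)(s+2)}{2+2\sigma+\varepsilon(s+1+2\sigma)}\quad\text{gives}\quad T=\frac{(1+2\sigma)(1-s)}{(s+1+2\sigma)(1+\varepsilon s)} .$$
It is admissible, and $|T|\le(1+2\sigma)/(1-\varepsilon\sigma)$ on $\mathbb C_\sigma$. With $\sigma=1$ and $\sigma'=D/(D+1)$, Theorem 1 gives the bound $3^D/(e(D+1))$ quoted in the introduction.

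### 3.2 A matching protocol

Definition (6) refers to a known weight. To reach $\gamma(\sigma)$ with unknown weights, we add short spikes to the output at the sampling instants. This is a generalized hold in the spirit of [6, 8]. A child may sample any part of its parent's spike, so the shape of the spike matters.

**Lemma 2.** *Let $(A',B',C')$ be right-invertible and let $0<h<1$. There is a smooth matrix input $\Psi$ such that $\Psi$ and its state response from rest are supported in $(-h/2,h/2)$, and the output is $\psi(t)I$ with $-h\le\psi(t)\le1=\psi(0)$.*

*Proof:* Let $J$ be a rational right inverse of the transfer matrix. Let the polynomial $b$ be a common denominator of $J$ and $(sI-A')^{-1}B'J$. For a smooth, compactly supported scalar $\xi$, the input $(bJ)(d/dt)\xi$ produces a state supported in $\operatorname{supp}\xi$ and the output $(b(d/dt)\xi)I$.

Take a smooth $\psi_\delta$ with values in $[0,1]$, support in $[-\delta,\delta]$ and $\psi_\delta(0)=1$, where $\delta<h/8$. Solve $b(d/dt)\xi_\delta=\psi_\delta$ from rest. On $[h/4,h/3]$, the function $\xi_\delta$ and each of its derivatives are $O(\delta)$.

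Let $\xi$ be $\xi_\delta$ times a fixed smooth cutoff that equals one before $h/4$ and zero after $h/3$. Then $b(d/dt)\xi$ equals $\psi_\delta$ outside $[h/4,h/3]$ and is $O(\delta)$ inside. A small $\delta$ gives the claim. ∎

**Protocol design:** Let $\theta>\gamma(\sigma)$. Choose a $\sigma$-admissible $K$ and a number $\theta_0$ with $\sup_{\mathbb C_\sigma}\rho(T)<\theta_0<\theta$.

Let $q$ be the normal rank of $P$. The proper $\sigma$-stable real rational functions form a Euclidean domain [16]. Hence there is a unimodular $U$ over this ring such that the last $p-q$ rows of $UP$ vanish. Let $W$ consist of the first $q$ rows of $U$, and let $V$ consist of the first $q$ columns of $U^{-1}$. Then $VWP=P$ and $WP$ is right-invertible. We realize $V$ and $W$ minimally.

Apply Lemma 2 to the agent followed by $W$, and extend $\Psi$ and $\psi$ with period $h$. With all filters starting from rest, the protocol is
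$$\begin{aligned}
&\eta_0=0,\qquad \eta_{k+1}=\eta_k+\alpha^{-1}(W\zeta)(kh),\\
&\eta(t)=\eta_k\quad\text{for } kh-\tfrac h2\le t<kh+\tfrac h2,\\
&u=KV\eta-\Psi(t)\eta(t).
\end{aligned} \tag{11}$$

**Theorem 2.** *Consider the MAS (1), (2) under Assumption 1. For every $\theta>\gamma(\sigma)$ and every sufficiently small $h$, there is a constant $c_h$ such that the linear periodic protocol (11) satisfies*
$$M_\sigma(\mathcal K,D,\infty)\le c_h\,\theta^D\qquad\text{for all }D.$$
*Consequently, whenever $\gamma$ is continuous at $\sigma$, and thus for all but countably many $\sigma$,*
$$\lim_{D\to\infty}\Big(\inf_{\mathcal K\text{ linear}}M_\sigma(\mathcal K,D,\infty)\Big)^{1/D}=\gamma(\sigma).$$

*Proof:* In this proof, $c$ is independent of $h$, and $O(E)$ denotes a signal with $\|\cdot\|$ at most $cE$.

Step 1) The nominal link.

Let $(\hat A,\hat B,\hat C)$ be the series connection of $V$, $K$, the agent and $W$. For every scalar $\lambda$,
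$$\det(I-\lambda WPKV)=\det(I-\lambda PK).$$
Hence $\hat A+\hat B\hat C$ is $\sigma$-stable, and $\hat T=-\hat C(sI-\hat A-\hat B\hat C)^{-1}\hat B$ satisfies $\rho(\hat T)=\rho(T)$.

For $\sigma_2$ slightly larger than $\sigma$, the values of $\hat T$ on $\operatorname{Re}s=-\sigma_2$ lie in a compact set of matrices with spectral radius below $\theta_0$. Since $\hat T$ is strictly proper, $|\hat T(s)^k|\le c\theta_0^k/(1+|s|^2)$ on this line for $k\ge2$. Laplace inversion bounds the impulse response of $\hat T^k$ by $c\theta_0^ke^{-\sigma_2t}$. The convolution operator $\mathcal T$ of $\hat T$ therefore satisfies
$$\|\mathcal T^kf\|\le c\theta_0^k\|f\|,\qquad \|(\mathcal Tf)'\|\le c\|f\|.$$
Taking the infimum over finite decompositions, define
$$\|f\|_*=\inf\Big\{\sum_{k\ge0}\theta_0^k\|f_k\|:\ f=\sum_{k\ge0}\mathcal T^kf_k\Big\}.$$
Then $\|f\|_*\le\|f\|\le c\|f\|_*$ and $\|\mathcal Tf\|_*\le\theta_0\|f\|_*$.

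Step 2) The actual link.

Let $z_i$ solve $\dot z_i=\hat Az_i+\hat B\eta_i$, where $\eta_i$ is the signal $\eta$ of agent $i$. Its agent component starts at $e_i(0)$ and its other components start at zero. Put $g_i=\hat Cz_i$ and $v_i=g_i-\eta_i$. By Lemma 2,
$$W(Ce_i)=g_i-\psi\eta_i=(1-\psi)g_i+\psi v_i,\qquad \dot z_i=(\hat A+\hat B\hat C)z_i-\hat Bv_i .$$

Now pass to delay-free coordinates. Agent $i$ samples at $t_k=kh-\bar\tau_i$, and we extend $z_i,g_i,v_i$ by zero before $t_0$. For the root these signals vanish. We have $g_i=\mathcal Tv_i+O(E)$. On $[t_0,\infty)$, the weighted norms of $z_i$ and $\dot g_i$ are at most $c(\|v_i\|+E)$.

Agent $i$ always samples its parent's spike at the same height $\psi_i=\psi(-\tau_i)\in[-h,1]$. The parent's history contributes $O(E)$. Thus $(W\zeta_i)(t_k)=\ell_i(v_i(t_k)-w_i(t_k))$, where
$$w_i=\mathcal T_iv_{\pi(i)}+O(E),\qquad \mathcal T_i=\psi_iI+(1-\psi_i)\mathcal T .$$
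The update in (11) becomes
$$v_i(t_{k+1})=(1-\mu_i)v_i(t_k)+\mu_iw_i(t_k)+g_i(t_{k+1})-g_i(t_k).$$
For $t\ge t_0$ in $I_k=[t_k-h/2,t_k+h/2)$, we also have $v_i(t)-v_i(t_k)=g_i(t)-g_i(t_k)$. Define
$$(\Lambda_if)(t)=\sum_{j\ge1}\mu_i(1-\mu_i)^{j-1}f(t_{k-j}),\qquad t\in I_k,\ k\in\mathbb Z .$$
The signal $\mathcal T_iv_{\pi(i)}$ vanishes before $t_0$, because $\bar\tau_i\ge\bar\tau_{\pi(i)}$. Solving the recursion and using $\mu_i\ge\beta/\alpha$, we get for small $h$
$$v_i=\Lambda_i\mathcal T_iv_{\pi(i)}+r_i,\qquad\|r_i\|\le ch\|v_i\|+cE. \tag{12}$$
The same estimate holds for suprema over $t\le t_k$. For $ch<1$ this shows, by induction along the tree, that every $\|v_i\|$ is finite.

Step 3) Gain of one link.

The coefficients of $\Lambda_i$ are nonnegative, sum to one and decay geometrically. Also $0\le t-t_{k-j}\le(j+1)h$ for $t\in I_k$. Hence
$$\|\Lambda_if\|\le(1+ch)\|f\|,\qquad\|(\Lambda_i-I)\mathcal Tf\|\le ch\|f\| .$$
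If $f=\sum_k\mathcal T^kf_k$, then
$$\Lambda_if=\Big[\Lambda_if_0+(\Lambda_i-I)\mathcal T\sum_{k\ge1}\mathcal T^{k-1}f_k\Big]+\sum_{k\ge1}\mathcal T^kf_k ,$$
so $\|\Lambda_if\|_*\le(1+ch)\|f\|_*$. Since $\theta_0\ge1$, the gain of $\mathcal T_i$ in this norm is at most $|\psi_i|+(1-\psi_i)\theta_0\le(1+2h)\theta_0$.

For small $h$, (12) therefore gives $\|v_i\|_*\le\theta\|v_{\pi(i)}\|_*+cE$, and so $\|v_i\|\le c\theta^{d_i}E$. After the start time, $\tilde e_i$ is the agent component of $z_i$ minus a bounded periodic matrix times $g_i-v_i$. This proves the first claim. The limit follows from it and Theorem 1, by letting $\theta\downarrow\gamma(\sigma)$ and $\sigma'\uparrow\sigma$. ∎

## 4 Delayed state synchronization without exponential overshoot

In this section we address Problem 2. For an interval $I$, let $\mathcal O_I\zeta$ be the solution $x$ of $\dot x=Ax$ on $\mathbb R$ for which $Cx$ is closest to $\zeta$ in $L^2(I)$. By observability, $\mathcal O_I$ is well defined and linear, and it recovers every free motion from its output on $I$.

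### 4.1 Bounded delays

When $\tau_{\max}<\infty$ is known, all agents can pause long enough to measure their relative states exactly. They can then follow these states for a long time by inverting the agent model.

**Protocol design:** We first make the agent left-invertible. Let $g$ be the largest geometric multiplicity of an eigenvalue of $A$. By the Hautus test, $(A,B\Gamma)$ is controllable for generic $\Gamma\in\mathbb R^{m\times g}$. The realization $(A,B\Gamma,C)$ is then minimal, so the $g$ nontrivial invariant factors of $A$ are denominators in the Smith–McMillan form of $P\Gamma$ [7]. Hence $P\Gamma$ has rank $g$. We replace $B$ by $B\Gamma$ and choose a rational $J$ with $J(s)P(s)=(sI-A)^{-1}B$.

Next, choose coordinates $x=(x',x'')$ in which
$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad B=\begin{pmatrix}0\\I\end{pmatrix},$$
where $A_{11}$ is diagonal with entries at most $-\sigma-3$, and $|A_{12}|\le1$. Such coordinates exist because $(A_{11},A_{12})$ is controllable. A substitution $x''\mapsto x''-Fx'$ assigns distinct real eigenvalues to $A_{11}$, after which we diagonalize and scale $x'$. The block $x'$ may be absent.

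Let $t_*=\tau_{\max}+1$, and let $\varphi$ be a smooth probability density supported in $[0,\delta]$ with $\delta\le1$. Let $\Theta$ be the smooth causal kernel with Laplace transform $\hat\varphi J$. On $[0,h)$, with $h>t_*$, the protocol is
$$\begin{aligned}
&x^0=\mathcal O_{[\tau_{\max},t_*]}\zeta,\qquad \hat x=\varphi*x^0+\Theta*\big(\mathbf 1_{[t_*,\infty)}(\zeta-Cx^0)\big),\\
&u=0\ \text{ on }[0,t_*),\qquad u=-\kappa\hat x''\ \text{ on }[t_*,h).
\end{aligned} \tag{13}$$
It is restarted at every multiple of $h$ and keeps no memory of earlier periods.

**Theorem 3.** *Consider the MAS (1), (2) under Assumption 1, with $\tau_{\max}<\infty$. There is a constant $c$ such that, for every $\theta>1$, suitable $\kappa,\delta,h$ make the linear periodic protocol (13) satisfy*
$$M_\sigma(\mathcal K,D,\tau_{\max})\le c\,\theta^D\qquad\text{for all }D.$$
*In particular, $\theta=1+1/D$ gives an overshoot bounded independently of $D$.*

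*Proof:* We work in the new coordinates, which affects only $c$.

Step 1) Reconstruction.

On the part $[\tau_{\max},t_*)$ of each period, both $u_i(t)$ and $u_{\pi(i)}(t-\tau_i)$ vanish. So the relative state $r_i(t)=\ell_i(e_i(t)-e_{\pi(i)}(t-\tau_i))$ equals $x^0$ there. After $t_*$, the difference $r_i-x^0$ is a response of the agent from rest. By the choice of $J$, we have $\hat x=\varphi*r_i$ on $[t_*,h)$.

Step 2) Active phases.

Choose $\varepsilon\in(0,1]$ with $a=e^{\varepsilon\tau_{\max}}/\theta<1$, and define
$$\omega_i(t)=\theta^{-d_i}e^{\sigma(t-\bar\tau_i)_++\varepsilon t},\qquad S(t)=\max_i\sup_{r\le t}\omega_i(r)|e_i(r)| .$$
Then $S(0)\le E$, $\ 0\le\dot\omega_i\le(\sigma+1)\omega_i$, and $\omega_i(t)\le a\,\omega_{\pi(i)}(t-\tau_i)$.

Let $t$ lie in an active phase, that is, in $[t_*,h)$ modulo $h$. By (4), $\omega_i(t)|\dot e_i(r)|\le c_\kappa S(t)$ for $r\in[t-\delta,t]$, where $c_\kappa=(|A|+2\kappa\alpha)e^{2(\sigma+1)}$. Therefore
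$$\omega_i(t)\,|\hat x(t)/\ell_i-e_i(t)|\le\big(c_\kappa\delta+ae^{(\sigma+1)\delta}\big)S(t).$$
Choose $\kappa$ with $\kappa\beta(1-a)/2\ge|A|+\sigma+2$. Then choose $\delta$ so that the last bracket is at most $(1+a)/2$. Every scalar coordinate $\xi$ of $e_i$, $i\ne1$, now satisfies
$$\dot\xi=-k\xi+f,\qquad\omega_i|f|\le(k-\sigma-2)S .$$
Here $k=\kappa\ell_i$ in the block $x''$, and $k\ge\sigma+3$ in the block $x'$. Hence, almost everywhere,
$$(\omega_i|\xi|)'\le-(k-\sigma-1)\,\omega_i|\xi|+(k-\sigma-2)S .$$
On an active interval $[t_1,t_2]$, integration gives $S(t_2)\le\max\{S(t_1),bS(t_2)\}$ for some $b<1$. So $S$ does not increase during active phases.

Step 3) Pauses.

During a pause all inputs vanish, and $S$ grows at most by the factor $c_0=e^{(|A|+\sigma+1)t_*}$. Choose $h>t_*$ with $e^{\varepsilon h}\ge c_0$. Then $S(t)\le c_0e^{\varepsilon t}E$ for $t\ge0$. This is (5) with $M=c_0\theta^D$, and $c_0$ does not depend on $\theta$. ∎

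### 4.2 Nonlinear protocols

Without a delay bound, an agent cannot know when its parent is at rest. It can instead estimate three times and discard an outlier, as in approximate agreement with faults [4].

**Protocol design:** Let $h=6\delta$. In the period $[kh,t^+]$, with $t^+=(k+1)h$, define the windows
$$I_j=kh+[(2j-2)\delta,(2j-1)\delta],\qquad j=1,2,3.$$
With the median taken coordinatewise, let
$$\hat x=\operatorname*{med}_{j=1,2,3}\,(\mathcal O_{I_j}\zeta)(t^+).$$
The input is zero except on $(t^+-\delta,t^+)$, where
$$u(t)=-\alpha^{-1}B^{\mathsf T}e^{A^{\mathsf T}(t^+-t)}\Big(\int_0^\delta e^{Ar}BB^{\mathsf T}e^{A^{\mathsf T}r}dr\Big)^{-1}\hat x . \tag{14}$$
This pulse adds $-\hat x/\alpha$ to the state at time $t^+$.

**Theorem 4.** *Consider the MAS (1), (2) under Assumption 1. There are constants $c$ and $n_0$ such that, for every $\theta>1$, the protocol (14) with*
$$h=\frac{\beta\,(1-1/\theta)}{2\alpha\,(|A|+\sigma)}$$
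*satisfies $M_\sigma(\mathcal K,D,\infty)\le c\,h^{-n_0}\theta^D$ for all $D$. In particular, $\theta=1+1/D$ gives overshoot $O(D^{n_0})$.*

*Proof:* Agent $i$ moves freely during its own windows. Therefore
$$e_i(t^+)=(1-\mu_i)e^{Ah}e_i(kh)+\mu_i\operatorname{med}(b_1,b_2,b_3), \tag{15}$$
where $b_j=\big(\mathcal O_{I_j}[Ce_{\pi(i)}(\cdot-\tau_i)]\big)(t^+)$.

Modulo $h$, the delayed pulses of the parent lie in one open arc of length $\delta$, while the windows are separated by gaps of length $\delta$. So at least two windows avoid these pulses, whatever the delay. Each such window falls into one of two cases.

- If $I_j-\tau_i\subset[0,\infty)$, then $b_j=e^{A(t^+-\tau_i-lh)}e_{\pi(i)}(lh)$ for an integer $l\ge0$ with $0\le t^+-\tau_i-lh\le2h$.
- Otherwise $I_j-\tau_i\subset(-\infty,\delta)$, where the parent has not yet acted. Then $t^+-\bar\tau_i\le h$ and $|b_j|\le c_hE$, for a constant $c_h\ge1$ determined by the agent and $h$.

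Each coordinate of the median lies between the corresponding coordinates of these two vectors $b_j$.

Put $m_{i,k}=e^{\sigma(kh-\bar\tau_i)_+}|e_i(kh)|$ and
$$a=e^{2(|A|+\sigma)h}=e^{(\beta/\alpha)(1-1/\theta)}.$$
We claim that $m_{i,k}\le c_h\theta^{d_i}E$. This holds for the root and for $k=0$. If it holds for the parent at all times, then (15) gives
$$m_{i,k+1}\le a(1-\mu_i)\,m_{i,k}+a\mu_i\,c_h\theta^{d_i-1}E .$$
Since $a\big(1-\mu_i(1-1/\theta)\big)\le1$, the claim follows by induction on $k$ and on the depth.

The pulse is a linear function of $e_i(t^+)-e^{Ah}e_i(kh)$. Hence $|e_i(t)|\le c_h'(|e_i(kh)|+|e_i(t^+)|)$ throughout the period, and (5) holds with $M=c\,c_hc_h'\theta^D$.

Finally, the controllability and observability Gramians on $[0,\delta]$ are analytic in $\delta$ and nonsingular for $\delta>0$. Their inverses grow at most like a power of $1/\delta$. So $c_h$ and $c_h'$ can be bounded by a constant times a power of $1/h$. ∎

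**Remark 2.** The protocols (11), (13) and (14) use large gains, and we make no claim about their input size or their sensitivity to persistent noise. We have also not determined the optimal polynomial growth in Theorem 4, or whether the limit in Theorem 2 holds at possible discontinuities of $\gamma$.

## References

[1] G. Barkai and I.-C. Morărescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.

[2] Y. Cao, W. Yu, W. Ren and G. Chen. An overview of recent progress in the study of distributed multi-agent coordination. *IEEE Trans. Ind. Informatics*, 9(1), 2013.

[3] N. Chopra and M. W. Spong. Output synchronization of nonlinear systems with time delay in communication. *Proc. 45th IEEE CDC*, 2006.

[4] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark and W. E. Weihl. Reaching approximate agreement in the presence of faults. *J. ACM*, 33(3), 1986.

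[5] A. Farnam and A. Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.

[6] P. T. Kabamba. Control of linear systems using generalized sampled-data hold functions. *IEEE Trans. Automat. Control*, 32(9), 1987.

[7] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[8] P. P. Khargonekar, K. Poolla and A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Trans. Automat. Control*, 30(11), 1985.

[9] Z. Liu, A. Saberi, A. A. Stoorvogel and R. Li. Delayed state synchronization of continuous-time multi-agent systems in the presence of unknown communication delays. arXiv:1903.05794, 2019.

[10] L. Lücken, J. P. Pade, K. Knauer and S. Yanchuk. Reduction of interaction delays in networks. *EPL*, 103, 2013.

[11] R. H. Middleton and J. H. Braslavsky. String instability in classes of linear time invariant formation control with limited communication range. *IEEE Trans. Automat. Control*, 55(7), 2010.

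[12] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel. Scale-free design for delayed regulated synchronization of homogeneous and heterogeneous discrete-time multi-agent systems subject to unknown non-uniform and arbitrarily large communication delays. arXiv:2007.03478, 2020.

[13] P. Seiler, A. Pant and K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Trans. Automat. Control*, 49(10), 2004.

[14] J. S. Shamma and M. A. Dahleh. Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. *IEEE Trans. Automat. Control*, 36(7), 1991.

[15] A. A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Automat. Control*, 40(4), 1995.

[16] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.
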